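# Definable versus almost everywhere classification in arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi$ be a first-order sentence about the natural numbers with addition, multiplication and an unknown unary predicate $P$. A classifier, not necessarily computable, reads either positive data or positive and negative data about $P$. It classifies *almost everywhere* if it converges for every $P$, and its limit is the truth value of $\varphi$ outside a null set for the standard measure. We ask how complex such a classifier and its set of errors may have to be. For each kind of data and every computable ordinal $\alpha$, we construct two sentences without multiplication. For the first, an oracle computes an almost everywhere classifier iff it computes $\emptyset^{(\alpha)}$. The second has an almost everywhere classifier, but agrees almost everywhere with no classifiable lightface $\Sigma^0_\alpha$ set. In both cases a computable classifier succeeds if it may diverge on a null set. Conversely, a hyperarithmetical almost everywhere classifier exists whenever any does. With positive and negative data there is also an exact threshold: a finite bound on mind changes guarantees some classifier with an arithmetical set of errors, and the ordinal bound $\omega$ does not.

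## 1 Introduction

A classifier that may fail on a null set of possible worlds can fail in two ways. It can diverge, or it can converge to the wrong answer. Jain, Martin and Stephan [10] separated these possibilities. A classifier that only fails in the second way is a perfect classifier for a slightly different property. They asked whether this property can be expressed by a sentence, so that tolerating errors amounts to rephrasing the question.

They obtained the following results. In monadic second-order logic of one successor, with positive and negative data, rephrasing is always possible [10, Proposition 19]. In the language of successor, with a specially constructed set of data, it can be impossible, even for a computable classifier [10, Proposition 15]. That example exploits a computable set that the language cannot define, and it disappears once multiplication is available. Finally, in full arithmetic, convergence on all worlds can force a classifier to be noncomputable [10, Proposition 14]. The halting problem is a sufficient oracle for their example.

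This leaves open whether full arithmetic, with ordinary data, can always describe the errors that a classifier has to make. One might expect that it can, since the measure of an arithmetical set is arithmetical and the classifier is free on every null set. We show that it cannot, and we find how far the two negative results can be pushed. We use the standard measure throughout, and the data are either positive, or positive and negative.

- Convergence on all worlds can require exactly the oracle $\emptyset^{(\alpha)}$, for any computable ordinal $\alpha$ (Propositions 8 and 9).
- For every computable $\alpha$, some sentence can be classified almost everywhere although no classifiable $\Sigma^0_\alpha$ set agrees with it almost everywhere (Corollary 14 and Proposition 15). In particular, no sentence of arithmetic can replace it.
- With positive and negative data, arithmetical definability already fails under the mind change bound $\omega$ (Proposition 15).
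- These results are optimal. For a sentence of arithmetic, a hyperarithmetical classifier exists if any does, and a finite mind change bound restores arithmetical definability (Proposition 4).

All our examples are sentences without multiplication, and each has a computable classifier that is correct on a set of measure 1. The everywhere convergent classifiers in the nondefinability results are noncomputable. They have to be, since a computable classifier defines an arithmetical set.

Classification in the limit corresponds to the Borel class $\mathbf{\Delta}^0_2$ [3, 7]. Our upper bound is a measure-theoretic form of Hausdorff's analysis of that class. It resembles Louveau's theorem [14, 5], which provides separating sets of a given Borel class with a hyperarithmetical parameter. Recent work on the computability of limiting tests with a null exceptional set [13] concerns independent samples, and does not require convergence on every data sequence. We know of no earlier strengthening of the two negative results of [10] to the levels considered here.

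The main construction uses Harrington's method of inverting jumps on trees [9], as presented by Gerdes [8]. We colour the nodes of a tree so that all branching between paths occurs at nodes of one colour. An almost everywhere classifier then has to assign that colour to typical paths. Harrington's method lets us find out what a given formula says about the paths before we choose the colour.

Section 2 fixes the notions and Section 3 proves the upper bounds. Section 4 deals with the complexity of classifiers. Section 5 builds the trees from which Section 6 derives nondefinability. Section 7 concludes.

## 2 Classifiers and versions

We work in the framework of [10]. An *arithmetical sentence* is a first-order sentence over $\{\bar 0,s,+,*,P\}$. A *Presburger sentence* is one that does not use $*$. A *possible world* is the standard model together with an interpretation $X\subseteq\mathbb N$ of $P$. We identify it with $X$, and we identify sets with their characteristic functions.

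The set $\mathcal W$ of possible worlds carries the topology and the standard measure $\mu$ of the Cantor space. The set of models of $\varphi$ in $\mathcal W$ is $\mathrm{Mod}(\varphi)$. Two sentences are *almost equivalent* if their sets of models differ by a null set. The set $\mathcal D$ of possible data is one of
$$\mathcal D^+=\{P(\bar n):n\in\mathbb N\},\qquad \mathcal D^\pm=\{P(\bar n),\neg P(\bar n):n\in\mathbb N\}.$$
An *environment* for $X$ is an infinite sequence that lists exactly the members of $\mathcal D$ true in $X$, with repetitions and pauses allowed. The set of data in a finite sequence $s$ is $\mathrm{cnt}(s)$.

**Definition 1.** A *classifier* is a partial function $f$ from finite sequences of data and pauses into $\{0,1\}$. Given $\mathcal W',B\subseteq\mathcal W$, it *classifies $\mathcal W'$ following $B$* if for all $X\in\mathcal W'$, it outputs $B(X)$ on all but finitely many initial segments of each environment for $X$. We call $B$ *classifiable* if some classifier classifies $\mathcal W$ following $B$. Following $\varphi$ means following $\mathrm{Mod}(\varphi)$.

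**Definition 2.** A *version* of $\varphi$ is a set $B\subseteq\mathcal W$ with $\mu(B\mathbin\triangle\mathrm{Mod}(\varphi))=0$. A classifier classifies $\mathcal W$ following $\varphi$ *almost everywhere* if it classifies $\mathcal W$ following some version of $\varphi$.

The set of errors $B\mathbin\triangle\mathrm{Mod}(\varphi)$ is defined by an arithmetical sentence iff $B$ is.

A total classifier has *mind change bound* $\beta$ if consistent sequences can be labelled with ordinals at most $\beta$, so that the label never increases along extensions and decreases whenever the output changes [6]. For $\mathcal D^\pm$ we may assume that classifiers read the characteristic function of $X$ in order. This affects neither oracles nor mind change bounds.

Concatenation is written $\star$, and $x{\restriction}n$ is the initial segment of $x$ of length $n$. A *tree* is a nonempty subset $T$ of $\mathbb N^*$ closed under initial segments, and $[T]$ is its set of infinite paths. The tree with *r.e. index* $k$ relative to an oracle consists of the strings all of whose nonempty initial segments are enumerated by the $k$th program with that oracle. Thus every index names a tree. The $e$th Turing functional is $\Phi_e$.

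The classes $\Sigma^0_\alpha$ are lightface. For $a$ in Kleene's $\mathcal O$, let $H_a(Y)$ be the iterated jump of $Y$. So $H_1(Y)=Y$, $H_{2^b}(Y)=H_b(Y)'$, and $H_a(Y)=\bigoplus_n H_{a_n}(Y)$ if $a$ is a limit notation with fundamental sequence $(a_n)$. We use the following standard facts [1, 11, 15].

- **(H1)** From $a$ and an index of a reduction of $Y$ to $Z$, one can compute an index of a reduction of $H_a(Y)$ to $H_a(Z)$.
- **(H2)** For every computable $\alpha$ there is $a\in\mathcal O$ such that every $\Sigma^0_\alpha$ relation on $\mathbb N\times\mathbb N^\omega$ has a characteristic function of the form $(k,y)\mapsto\Phi_e^{H_a(y)}(k)$. For finite $\alpha$, the notation for $\alpha$ will do.
- **(H3)** For every computable $\alpha$ there is a computable tree with a unique path $x$, and $x\equiv_T\emptyset^{(\alpha)}$. By König's lemma, every function that bounds $x$ at all but finitely many arguments computes $x$.

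The next lemma uses the known device of finding finite pieces of the set of squares inside translates of a predicate; compare [2].

**Lemma 3.** *Every arithmetical sentence is almost equivalent to a Presburger sentence.*

**Proof.** Let $\mathrm{Sq}(x)$ say that for some $u$, the set $\{y:P(u+y)\}$ contains $0$, $1$ and $x$, and any three consecutive elements $a<b<c\le x$ of it satisfy $a+c=2b+2$. Only squares satisfy this formula. All squares satisfy it if every binary word occurs in $X$, which holds almost surely.

Now $y=x^2$ iff $y$ and $y+2x+1$ are consecutive squares, and $z=xy$ iff $(x+y)^2=x^2+y^2+2z$. So one formula without $*$ defines multiplication in almost all worlds. ■

## 3 General upper bounds

We first establish the limits that our examples will reach.

**Proposition 4.** *Let $\mathcal D$ be $\mathcal D^+$ or $\mathcal D^\pm$, and let $\varphi$ be an arithmetical sentence. Suppose that a classifier $g$ classifies $\mathcal W$ following $\varphi$ almost everywhere.*

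1. *Some hyperarithmetical classifier does the same. Hence $\varphi$ has a classifiable version that is $\Sigma^0_\alpha$ for some computable $\alpha$.*
2. *If $g$ has a finite mind change bound, then $\mathcal W$ is classifiable following an arithmetical sentence that is almost equivalent to $\varphi$.*

**Proof.** Let $B$ be the version that $g$ follows. Put $A_1=\mathrm{Mod}(\varphi)$ and $A_0=\mathcal W\setminus A_1$. Let $F$ range over finite subsets of $\mathcal D$. For a family $V$ of such sets, put
$$C(V)=\mathcal W\setminus\bigcup_{F\in V}\mathrm{Mod}(F),$$
$$\Gamma(V)=\{F:(\mathrm{Mod}(F)\cap C(V))\setminus A_b\text{ is null for some }b\in\{0,1\}\}.$$
The operator $\Gamma$ is monotone. It is arithmetical, because nullness of an arithmetical set is arithmetical in its parameters [12]. Put $V_\xi=\Gamma(V_{<\xi})$, where $V_{<\xi}=\bigcup_{\eta<\xi}V_\eta$, and let $V_\infty$ be the least fixed point.

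Suppose that $C=C(V_\infty)$ is nonempty. Call $s$ *admissible* if $\mathrm{cnt}(s)$ has a model in $C$. There must be an admissible $s$ and a value $b$ such that $g$ outputs $1-b$ on no admissible extension of $s$. Otherwise we could force both outputs in turn forever, deciding each $P(\bar n)$ along the way if $\mathcal D=\mathcal D^\pm$, and obtain an environment on which $g$ diverges.

Every model $X\in C$ of $\mathrm{cnt}(s)$ has an environment that begins with $s$, so $B(X)=b$. Hence $\mathrm{cnt}(s)\in\Gamma(V_\infty)=V_\infty$, which contradicts admissibility. So $C$ is empty, and therefore $\emptyset\in V_\infty$.

By Spector's theorem [16], every element of the least fixed point of a monotone arithmetical operator enters at a computable stage. Fix a computable $\beta$ with $\emptyset\in V_\beta$. The sequence $(V_\xi)_{\xi\le\beta}$ is hyperarithmetical. Each $V_\xi$ is closed under finite supersets, so $r(F)=\min\{\xi:F\in V_\xi\}$ is at most $\beta$ and does not increase when $F$ grows. Put
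$$E_b(F)=(\mathrm{Mod}(F)\cap C(V_{<r(F)}))\setminus A_b.$$
Let $f(s)=1$ if $E_1(\mathrm{cnt}(s))$ is null. Otherwise $E_0(\mathrm{cnt}(s))$ is null, and we let $f(s)=0$.

Given $X$, let $\xi$ be the least value of $r$ on the finite sets true in $X$. Then $X\in C(V_{<\xi})$. On every environment for $X$, the classifier $f$ converges to 1 if $E_1(F)$ is null for some $F$ true in $X$ with $r(F)=\xi$, and to 0 otherwise. If the limit $b$ is wrong, then $X$ lies in a null set of the form $E_b(F)$. There are only countably many of these. This proves part 1.

For part 2, let $h(s)$ be the largest number of mind changes that $g$ can still make along consistent extensions of a consistent sequence $s$. We show by induction on $h(s)$ that $\mathrm{cnt}(s)\in V_{h(s)}$. If $X$ is a model of $\mathrm{cnt}(s)$ with $B(X)\ne g(s)$, then some extension $t$ of $s$ that is true in $X$ has $h(t)<h(s)$. By induction, $X\notin C(V_{<h(s)})$. So $B$ is constant on $\mathrm{Mod}(\mathrm{cnt}(s))\cap C(V_{<h(s)})$, as required.

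We can therefore take $\beta$ finite. Then $f$ is arithmetical, and so is the set that it follows. ■

## 4 Converging almost everywhere versus converging everywhere

Let $\mathcal N=\mathbb N^*\cup\mathbb N^\omega$. We identify $z\in\mathcal N$ with the binary sequence $0^{z(0)}10^{z(1)}1\cdots$, completed with zeros if $z$ is finite. This makes $\mathcal N$ a copy of the Cantor space. Its cylinders are the sets
$$N(\sigma,m)=\{\sigma\}\cup\{z:z\text{ extends }\sigma\star i\text{ for some }i\ge m\}.$$

Divide $\mathbb N$ into consecutive intervals $I_0,I_1,\ldots$, called *blocks*, with $|I_j|=j+1$. Let $\pi(X)$ be the point of $\mathcal N$ whose $j$th bit is 1 iff $I_j\subseteq X$. The map $\pi$ is continuous, open and onto. As $\sum_j2^{-j-1}$ converges, $\pi(X)$ is almost surely finite, and

$(*)$ for finite $\sigma$, every open set that meets $\pi^{-1}(\sigma)$ meets it in a set of positive measure.

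A *block string* is a binary string $\tau$ that ends at a block boundary, and $\mathcal W_\tau$ is the set of worlds extending it. If $\pi(\mathcal W_\tau)=N(\sigma,m)$, we call $(\sigma,m)$ the *state* of $\tau$.

**Definition 5.** A *colouring* is a map $c:\mathbb N^*\to\{0,1\}$ such that $c^{-1}(1)$ is r.e. We let $\varphi_c$ be a Presburger sentence almost equivalent to "$\pi(X)$ is finite and $c(\pi(X))=1$". A *guesser* for $c$ is a map from cylinders to $\{0,1\}$ that converges along the cylinders containing any given $z\in\mathcal N$, with limit $c(z)$ if $z$ is finite.

**Property 6.** *Let $\mathcal D=\mathcal D^\pm$ and let $c$ be a colouring. A computable classifier classifies some set of measure 1 following $\varphi_c$. Every guesser for $c$ computes a classifier, with the same mind change bound, that classifies $\mathcal W$ following $\varphi_c$ almost everywhere.*

**Proof.** For the first claim, apply $\pi$ to the set of positive data in $s$. Output 1 iff the result is enumerated into $c^{-1}(1)$ within $|s|$ steps. For the second, apply the guesser to the cylinder determined by the blocks read so far. ■

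For a tree $T$, let $c_T(\sigma)=1$ iff $\sigma\in T$ and $|\sigma|$ is odd. A node of $T$ is *live* if it lies on a path. We say that $T$ has *side* $v\in\{0,1\}$ if every node with at least two live children has length congruent to $v$ modulo 2.

**Lemma 7.** *If an r.e. tree $T$ has side $v$, then the following is a guesser for $c_T$: on $N(\sigma,m)$, output $v$ if this cylinder contains a path of $T$, and $c_T(\sigma)$ otherwise.*

**Proof.** Along a path of $T$ the output is always $v$. Along any other infinite point it is eventually 0. Along a finite point $\sigma$ it is eventually $c_T(\sigma)$, unless every $N(\sigma,m)$ contains a path. In that case $\sigma$ has infinitely many live children, so $c_T(\sigma)=v$. ■

We can now show that convergence on a null set can cost any iterate of the jump.

**Proposition 8.** *Suppose that $\mathcal D=\mathcal D^\pm$. For every computable $\alpha$ there is a Presburger sentence $\varphi$ with the following properties.*

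- *A computable classifier classifies some set of measure 1 following $\varphi$.*
- *An oracle $Y$ computes a classifier that classifies $\mathcal W$ following $\varphi$ almost everywhere iff $Y\ge_T\emptyset^{(\alpha)}$.*

**Proof.** Let the tree $U$ and its path $x$ be as in (H3). Code strings computably by numbers, so that a code is at least as large as every entry of its string. Let $R$ be the computable tree of all strings $(k_0,u_0,k_1,u_1,\ldots)$, of either parity, in which each $u_j$ codes a node of $U$ of length $k_0+\cdots+k_j+j+1$ that extends the nodes coded before it. Put $\varphi=\varphi_{c_R}$. The first item follows from Property 6.

A node of $R$ is live iff all its $u_j$ code initial segments of $x$. If $\sigma$ is live and of even length, then every $\sigma\star k$ is live and has exactly one live child $\sigma\star k\star u(\sigma,k)$. Moreover $u(\sigma,k)\ge x(k)$. So $R$ has side 0, and the guesser of Lemma 7 is computable from $x$.

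Conversely, let a $Y$-computable $f$ classify $\mathcal W$ following $\varphi$ almost everywhere. Let $\tau$ be a block string with state $(\sigma,m)$. By $(*)$, $f$ converges to $c_R(\sigma)$ on some world in $\mathcal W_\tau\cap\pi^{-1}(\sigma)$. So $Y$ can search for a block string $\tau^*$ extending $\tau$, with a state $(\sigma,m^*)$, such that $f$ outputs $c_R(\sigma)$ on an initial segment of $\tau^*$ longer than $\tau$. For $i\ge m$, let $\tau\langle i\rangle$ be $\tau$ followed by $i-m$ empty blocks and one full block. Its state is $(\sigma\star i,0)$.

Call $\tau$ *good* if $\sigma$ is live and of even length. For good $\tau$ and $k\ge m^*$, put $\rho_k=(\tau^*\langle k\rangle)^*$, and let $(\sigma\star k,g_\tau(k))$ be the state of $\rho_k$. The function $g_\tau$ is $Y$-computable. If $g_\tau(k)\le u(\sigma,k)$, then $\rho_k\langle u(\sigma,k)\rangle$ is a good extension of $\tau$, and $f$ outputs both 0 and 1 on the way to it.

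If every good $\tau$ had such a $k$, iteration from the empty string would produce a world on which $f$ diverges. So for some good $\tau$, we have $g_\tau(k)>u(\sigma,k)\ge x(k)$ for all $k\ge m^*$. By (H3), $Y$ computes $x$. ■

Positive data need a different coding, because they never show that a block is not full.

**Proposition 9.** *Proposition 8 also holds for $\mathcal D=\mathcal D^+$.*

**Proof.** We identify the datum $P(\bar n)$ with $n$. Say that $j$ is *marked* in $X$ if $I_{2j}\subseteq X$, and *ticked* in $X$ if $I_{2j+1}$ meets $X$. For $j=0,1,\ldots$, read the bit 1 if $j$ is marked only, and the bit 0 if $j$ is ticked only. At the first $j$ that is both or neither, stop and complete the sequence with zeros. Call the result $\lambda(X)\in\mathcal N$. Almost surely all but finitely many $j$ are ticked only, and then $\lambda(X)$ is finite.

Let $U$ and $x$ be as in (H3). Let $Q$ be the tree of all strings that become nodes of $U$ when each entry $i$ is replaced by $\lfloor i/2\rfloor$. Its paths are the $y$ with $y(k)\in\{2x(k),2x(k)+1\}$ for all $k$. Let $c(\sigma)=1$ iff $\sigma$ is a nonempty node of $Q$ with odd last entry. Put
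$$A=\{X:\lambda(X)\text{ is finite and }c(\lambda(X))=1\}.$$
By Lemma 3, $A$ is a version of a Presburger sentence $\varphi$.

Say that a set $B$ is *locked at* $X$ if for some finite $F\subseteq X$, it is constant on $\{Z:F\subseteq Z\subseteq X\}$. In that case $s\mapsto B(\mathrm{cnt}(s))$ converges to $B(X)$ on all environments for $X$.

The set $A$ is locked at every $X$ with $\lambda(X)\notin[Q]$. Indeed, let $F$ be the part of $X$ in sufficiently many initial blocks. If the reading of $X$ stops, or leaves $Q$, then the reading of $Z$ does so in the same way. Otherwise only finitely many $j$ are marked in $X$, no others are marked in $Z$, and $\lambda(Z)=\lambda(X)$. As $A$ is decidable on finite sets, the first item follows.

Let $E$ be the set of all $X$ for which some $y\in[Q]$ has bit 1 at every marked $j$ and bit 0 at every ticked $j$. This set is closed under subsets and contains $\lambda^{-1}([Q])$. It is null, since its members have infinitely many unticked $j$. As $[Q]$ is compact, every $X\notin E$ has a finite subset outside $E$. Hence the version $A\setminus E$ is locked at every world. It is decidable on finite sets relative to $x$, so $x$ computes a classifier as required.

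Conversely, let a $Y$-computable $f$ classify $\mathcal W$ following $\varphi$ almost everywhere. Given $\sigma$, put $n=\sum_{i<|\sigma|}(\sigma(i)+1)$. A *position for* $\sigma$ is a finite sequence $s$ with content in $I_0\cup\cdots\cup I_{2n-1}$ from which the first $n$ bits of $\sigma$ are read without stopping. The position is *live* if $\sigma$ is a live node of $Q$.

Consider the worlds that agree with $\mathrm{cnt}(s)$ on these blocks and in which all $j\ge n$ are ticked only. They form a set of positive measure, so $f$ converges to $c(\sigma)$ on one of them. Hence $Y$ can find a proper extension $s^*$ of $s$ and a number $m(s)$ such that:

- $f(s^*)=c(\sigma)$;
- the new elements of $s^*$ lie in $I_{2n}\cup\cdots\cup I_{2(n+m(s))-1}$ and mark no $j$.

By ticking $n,\ldots,n+i-1$ and marking $n+i$, we can computably extend $s$ to a position $s\langle i\rangle$ for $\sigma\star i$. If $i\ge m(s)$, the same additions extend $s^*$ to a position for $\sigma\star i$.

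There are a live position $s$ and a value $b$ such that $f$ outputs $b$ on no proper extension of $s$ that can be continued to a live position. Otherwise we could force both outputs in turn forever. Let $s$ be a position for a string of length $\ell$. Put $s_\ell=s$ and $s_{k+1}=s_k\langle 2x(k)+b\rangle$.

For $k>\ell$ we have $f(s_k^*)=b$. So $s_k^*$ cannot be continued to a live position, which gives $m(s_k)>2x(k)$. Bounds on $x(0),\ldots,x(k-1)$ leave finitely many candidates for $s_k$, and $m$ is defined on all of them. Taking maxima, $Y$ computes a bound on $x$ by recursion. By (H3), $Y$ computes $x$. ■

## 5 Copying trees

A lower bound on classifiers need not be a lower bound on the sets that they classify. The classifier built in Proposition 8 follows a $\Sigma^0_2$ set, whatever $\alpha$ is. To obtain nondefinability, we need trees whose side cannot be read off their paths.

Lemmas 11 and 12 are Harrington's construction; see [8, Lemma 3.5 and Theorem 3.1]. We give full proofs because we also have to control where the resulting tree branches.

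**Definition 10.** A *copy map* between trees $S$ and $T$ is a map $G:S\to T$ such that:

1. $|G(\sigma)|\equiv|\sigma|\pmod 2$;
2. each $G(\sigma\star i)$ extends a child of $G(\sigma)$, and distinct $i$ give distinct children;
3. every path of $T$ has the form $G(x)=\bigcup_nG(x{\restriction}n)$ with $x\in[S]$.

Copy maps are closed under composition. In the next two lemmas, *uniformly* means that indices for all the objects can be computed from the given notation and r.e. index, independently of $A$ and $x$.

**Lemma 11.** *Given a tree $S$ that is r.e. in $A'$, one can uniformly find a tree $T$ that is r.e. in $A$ and an $A'$-computable copy map $G:S\to T$ such that:*

- *$(A\oplus G(x))'\le_TA'\oplus x$ uniformly for $x\in[S]$;*
- *every node of $T$ outside the range of $G$ has finitely many children.*

**Proof.** As $S$ is $\Sigma^0_2$ in $A$, there is an $A$-computable sequence of finite trees $S_t$ such that $\sigma\in S$ iff $\sigma\in S_t$ for all but finitely many $t$. We enumerate $T$ and keep markers $g(\sigma)$ on some of its nodes. Initially $T$ consists of the root, on which the marker of the empty string is placed. Stage $t$ has three steps, each performed in order of increasing length.

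1. Remove the markers of all $\sigma\notin S_t$.
2. Suppose that $g(\sigma)$ has not moved since it was last placed, and that $\Phi_{|\sigma|}^{A\oplus\tau}(|\sigma|)$ halts within $t$ steps for some $\tau\in T$ extending $g(\sigma)$. Remove the markers of the proper extensions of $\sigma$. Add a new child of $\tau$ to $T$, and a child of that node if this is needed to match the parity of $|\sigma|$. Move $g(\sigma)$ to the last node added.
3. For each $\sigma\star i\in S_t$ without a marker, add a new child of $g(\sigma)$ to $T$ and place $g(\sigma\star i)$ there. This child is a *base* of $\sigma\star i$. It is *active* until that marker is removed.

By induction on length, the marker of each $\sigma\in S$ is eventually never removed, and it then moves at most once. Let $G(\sigma)$ be its final location. Conditions 1 and 2 of Definition 10 hold for the markers at all times, hence for $G$. The oracle $A'$ can tell whether a marker will change again, so it computes $G$.

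Let $x\in[S]$ and $e\in\mathbb N$. If the marker of $x{\restriction}e$ moves after its last placement, then $\Phi_e^{A\oplus G(x)}(e)$ halts. If it does not, then no node of $T$ extending $G(x{\restriction}e)$ gives a halting computation. The oracle $A'$ decides which case holds. This proves the first item.

Now fix $\sigma\in S$. When its marker arrives at $G(\sigma)$, that node is a leaf. From then on, the markers of initial segments of $\sigma$ do not move, and the markers of strings incomparable with $\sigma$ are incomparable with $G(\sigma)$. So every child $\beta$ of $G(\sigma)$ is a base of some $\sigma\star i$, and nodes are added above $\beta$ only while $\beta$ is active.

If $\beta$ ceases to be active, then only finitely many nodes extend it. Otherwise $\sigma\star i\in S$, and all but finitely many of the nodes extending $\beta$ extend $G(\sigma\star i)$. Likewise, all but finitely many nodes of $T$ extend the image of the root.

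It follows that every path of $T$ passes through the image of the root, and that a path through $G(\sigma)$ passes through some $G(\sigma\star i)$. This is condition 3. It also follows that a node outside the range of $G$ lies in one of the finite exceptional sets just described, as do all but at most one of its children. This proves the second item. ■

To iterate Lemma 11, define oracles $J_a(A)$ for $a\in\mathcal O$. Put $J_1(A)=A$ and $J_{2^b}(A)=J_b(A)'$. For a limit notation $a$ with fundamental sequence $(a_n)$, put
$$A_0=A,\qquad A_{n+1}=J_{a_n}(A_n),\qquad J_a(A)=\bigoplus_nA_n.$$
Each $J_a(A)$ computes $A$ uniformly.

**Lemma 12.** *Given $a\in\mathcal O$ and a tree $S$ that is r.e. in $J_a(A)$, one can uniformly find a tree $T$ that is r.e. in $A$ and a $J_a(A)$-computable copy map $G:S\to T$ such that*
$$H_a(A\oplus G(x))\le_TJ_a(A)\oplus x\quad\text{uniformly for }x\in[S].$$
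*If $a$ denotes a finite number $n$, then $G$ is a composition of $n$ maps given by Lemma 11.*

**Proof.** We use effective transfinite recursion. For $a=1$, take the identity. For $a=2^b$, apply Lemma 11 with oracle $J_b(A)$ to get $G':S\to U$. Apply the case $b$ to $U$, and let $G$ be the composition. Then
$$H_b(A\oplus G(x))'\le_T(J_b(A)\oplus G'(x))'\le_TJ_a(A)\oplus x.$$

Let $a$ be a limit notation. We first reduce to the case where $A_n$ uniformly decides which strings of length $n$ lie in $S$. Let $\tilde S$ consist of the strings $(\langle i_0,\rho_0\rangle,\ldots,\langle i_{n-1},\rho_{n-1}\rangle)$ such that for all $j<n$:

- $\rho_j$ is a prefix-minimal binary string with which, as oracle, the program for $S$ enumerates $(i_0,\ldots,i_j)$ within $|\rho_j|$ steps;
- $\rho_j$ agrees with $J_a(A)$ on the columns $0,\ldots,n$.

This tree has the required decidability property. Along any of its paths, all $\rho_j$ are initial segments of $J_a(A)$. So attaching the true $\rho_j$ is a $J_a(A)$-computable copy map from $S$ to $\tilde S$, and we may replace $S$ by $\tilde S$.

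For $\sigma\in S$ of length $n$, we define a tree $T_\sigma$ that is r.e. in $A_n$. Put
$$U_\sigma=\{()\}\cup\{i\star\tau:\sigma\star i\in S,\ \tau\in T_{\sigma\star i}\},$$
which is r.e. in $A_{n+1}$. Let $G_\sigma:U_\sigma\to T_\sigma$ be given by the case $a_n$ with oracle $A_n$. The recursion theorem justifies this definition. Indeed, from any program meant to give the indices of the trees $T_{\sigma\star i}$, we obtain an index of $U_\sigma$, and then of $T_\sigma$, without running that program. So the fixed point is total.

Define maps $L_\sigma$ from $\{\tau:\sigma\star\tau\in S\}$ to $T_\sigma$ by
$$L_\sigma(())=G_\sigma(()),\qquad L_\sigma(i\star\tau)=G_\sigma(i\star L_{\sigma\star i}(\tau)).$$
They are uniformly $J_a(A)$-computable, and they satisfy conditions 1 and 2 by induction on $|\tau|$. Put $T=T_{()}$ and $G=L_{()}$.

Given $y_0\in[T]$, condition 3 for the maps $G_\sigma$ successively yields $x\in[S]$ and paths $y_n\in[T_{x\restriction n}]$ with
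$$y_n=G_{x\restriction n}(x(n)\star y_{n+1}).\tag{1}$$
Then $y_0$ extends every $G(x{\restriction}n)$, so $y_0=G(x)$. Thus $G$ is a copy map.

Finally let $x\in[S]$, and put $y_n=L_{x\restriction n}(x(n),x(n+1),\ldots)$. These paths satisfy (1) and are uniformly computable from $J_a(A)\oplus x$. The maps $G_{x\restriction m}$ with $m<n$ are $A_n$-computable, so $A\oplus y_0\le_TA_n\oplus y_n$ by an index computed from $x{\restriction}n$. By (H1) and the case $a_n$,
$$H_{a_n}(A\oplus y_0)\le_TH_{a_n}(A_n\oplus y_n)\le_TA_{n+1}\oplus(x(n)\star y_{n+1})\le_TJ_a(A)\oplus x,$$
with indices computed from $x{\restriction}n$. Joining over $n$ completes the proof. ■

We now choose the side of a tree against a given functional.

**Lemma 13.** *From $a\in\mathcal O$ and $e\in\mathbb N$ one can compute an index of an r.e. tree $T=T_{a,e}$ that has a side $v$ with the following properties.*

1. *Suppose that $\Phi_e^{H_a(y)}(e)$ is defined and in $\{0,1\}$ for all $y\in\mathbb N^\omega$. Then $[T]$ is nonempty, the value is $1-v$ for all $y\in[T]$, and every path contains infinitely many nodes with infinitely many live children.*
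2. *If $a$ denotes a finite number $n$, then $c_T$ has a guesser with at most $n+3$ mind changes.*

**Proof.** We enumerate a tree $S$ with oracle $J=J_a(\emptyset)$, and let $G:S\to T$ be given by Lemma 12. By the recursion theorem, we may use an index of $S$ in the enumeration. So we know a functional $\Psi$ such that, for all $x\in[S]$, the computation $\Psi^{J\oplus x}$ simulates $\Phi_e^{H_a(G(x))}(e)$.

Enumerate $0^m$ into $S$ for $m=0,1,\ldots$, until $\Psi^{J\oplus0^m}$ halts within $m$ steps with a value $w\in\{0,1\}$. If this happens, put $v=1-w$ and complete $S$ from $0^m$ upwards as follows. A node of length congruent to $v$ receives all possible children, and every other node receives the single child 0. If it never happens, put $v=0$.

In both cases $S$ has side $v$. If two paths of $S$ part at $\sigma$, then their images part at $G(\sigma)$. So $T$ has side $v$ too.

Under the hypothesis of part 1 the search ends, since otherwise $0^\omega\in[S]$ and $\Psi^{J\oplus0^\omega}$ would halt with a value in $\{0,1\}$. Every path of $S$ then extends $0^m$, so the value on every path of $T$ is $w$. If $\sigma$ has infinitely many children in $S$, then they are all live, and $G(\sigma)$ has infinitely many live children. This proves part 1.

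For part 2, write $K(T)=T\cup[T]$, which is a compact subset of $\mathcal N$. Write $K^{(j)}$ for the $j$th Cantor–Bendixson derivative of $K$. By condition 2 of Definition 10, a copy map induces a continuous injection between the corresponding compact sets. For a map given by Lemma 11, the image contains all nonisolated points. Applying this $n$ times gives
$$K(T)^{(n+1)}\subseteq G(K(S)^{(1)}).$$
So all finite points of $K(T)^{(n+1)}$ have colour $v$.

Extend $c_T$ to $\mathcal N$ by the value $v$ on $[T]$ and the value 0 on the other infinite points. Put $K_0=\mathcal N$, $K_j=K(T)^{(j-1)}$ for $1\le j\le n+2$, and $K_{n+3}=\emptyset$. These sets are closed, and the colour is locally constant on each $K_j\setminus K_{j+1}$.

Given a cylinder $N$, take the greatest $j$ such that $N$ meets $K_j$. If the colour is constant on $N\cap K_j$, output it. Otherwise repeat the previous output, initially 0. Along any point, $j$ does not increase, there is at most one mind change for each value of $j$, and the output converges to the colour of the point. ■

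## 6 Definable versus nondefinable versions

For positive data, nondefinability already follows from the lower bound on classifiers.

**Corollary 14.** *Suppose that $\mathcal D=\mathcal D^+$. For every computable $\alpha$ there is a Presburger sentence $\varphi$ such that:*

- *a computable classifier classifies some set of measure 1 following $\varphi$;*
- *$\mathcal W$ is classifiable following $\varphi$ almost everywhere;*
- *no $\Sigma^0_\alpha$ version of $\varphi$ is classifiable.*

**Proof.** Take $\varphi$ from Proposition 9 for the ordinal $\alpha+2$. Let $B$ be a classifiable version. A classifier for $B$ has a locking sequence [4] for each $X$, and its content shows that $B$ is locked at $X$. So $s\mapsto B(\mathrm{cnt}(s))$ classifies $\mathcal W$ following $B$. If $B$ were $\Sigma^0_\alpha$, then $\emptyset^{(\alpha+1)}$ would compute this classifier, which is impossible. ■

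We come to the main result. By Proposition 4, no single sentence satisfies part 1 for all $\alpha$, and the ordinal $\omega$ in part 2 cannot be lowered.

**Proposition 15.** *Suppose that $\mathcal D=\mathcal D^\pm$.*

1. *For every computable $\alpha$ there is a Presburger sentence $\varphi$ such that $\mathcal W$ is classifiable following $\varphi$ almost everywhere, but no $\Sigma^0_\alpha$ version of $\varphi$ is classifiable.*
2. *There is a Presburger sentence $\varphi$ such that $\mathcal W$ is classifiable following $\varphi$ almost everywhere with mind change bound $\omega$, but is not classifiable following any arithmetical sentence almost equivalent to $\varphi$.*

*In both cases, a computable classifier classifies some set of measure 1 following $\varphi$.*

**Proof.** For part 1, let every $b_n$ be one fixed notation given by (H2) for $\alpha+2$. For part 2, let $b_n$ be the notation for $n$. For $p=\langle n,e\rangle$, put $T_p=T_{b_n,e}$. Define a colouring by $c(())=0$ and $c(p\star\sigma)=c_{T_p}(\sigma)$, and put $\varphi=\varphi_c$.

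A guesser for $c$ outputs 0 until the first entry $p$ is known, and then follows a guesser for $c_{T_p}$. Such guessers exist by Lemma 7. In part 2 we use those of Lemma 13, so that $p$ determines a finite bound on the remaining mind changes. This gives the bound $\omega$. All the positive claims now follow from Property 6.

Suppose for a contradiction that $f$ classifies $\mathcal W$ following a version $B$ of $\varphi$, where $B$ is $\Sigma^0_\alpha$ in part 1 and arithmetical in part 2.

*Choosing a tree.* Call a world *plain* if all but finitely many blocks are either contained in it or disjoint from it. The plain worlds are dense in each fibre $\pi^{-1}(z)$. Each of them is obtained from a block string compatible with $z$ by appending full and empty blocks as $z$ prescribes. Let $Q(p,y)$ state that the plain members of $B\cap\pi^{-1}(p\star y)$ are dense in $\pi^{-1}(p\star y)$.

The relation $Q$ is obtained from $B$ by a computable substitution and two quantifiers $\forall\exists$ over block strings. So it is $\Sigma^0_{\alpha+2}$ in part 1 and arithmetical in part 2. By (H2), there are $n$ and $e$ such that $\Phi_e^{H_{b_n}(y)}(k)$ is the truth value of $Q(\langle n,k\rangle,y)$ for all $k$ and $y$. Put $p=\langle n,e\rangle$ and $T=T_p$, and let $v$ be the side given by Lemma 13. Then
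$$Q(p,y)\text{ has truth value }1-v\text{ for all }y\in[T].\tag{2}$$

Let $M$ be the closure of $\{p\star y:y\in[T]\}$ in $\mathcal N$. The closure adds exactly the finite points $p\star\sigma$ such that $\sigma$ has infinitely many live children. These points have colour $v$, and by Lemma 13 they are dense in $M$. There are countably many of them and none is isolated, so the infinite points are comeagre in $M$.

*The value of $B$ on a dense open set.* Put $C=\pi^{-1}(M)$. The restriction of $\pi$ is a continuous open map from $C$ onto $M$. Let $O$ be the union of all relatively open subsets of $C$ on which $B$ is constant.

The set $O$ is dense in $C$. Otherwise $B$ and its complement would both be dense in some nonempty set $\mathcal W_\tau\cap C$. We could then extend $\tau$, staying compatible with $C$, so as to force both outputs of $f$ in turn forever.

Moreover, $B$ has the value $v$ throughout $O$. Indeed, a nonempty relatively open subset of $C$ has a relatively open image in $M$, so it meets the fibre of a finite point of $M$. By $(*)$ it meets that fibre in a set of positive measure, and $B$ has the value $v$ almost everywhere on that fibre.

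*Passing to one path.* For each block string $\tau$, put
$$M_\tau=(M\setminus\pi(\mathcal W_\tau))\cup\pi(O\cap\mathcal W_\tau).$$
This set is open in $M$, since $\pi(\mathcal W_\tau)$ is clopen. It is also dense. For if $V\subseteq\pi(\mathcal W_\tau)$ is a nonempty relatively open subset of $M$, then $\pi^{-1}(V)\cap\mathcal W_\tau$ is a nonempty relatively open subset of $C$, and so it meets $O$.

By the Baire category theorem, some infinite point $p\star y$ of $M$ lies in every $M_\tau$. Then $O\cap\pi^{-1}(p\star y)$ is open and dense in $\pi^{-1}(p\star y)$, and $B$ has the value $v$ on it. If $v=1$, the plain members of $B$ are therefore dense in this fibre. If $v=0$, they are not. So $Q(p,y)$ has truth value $v$, which contradicts (2). ■

## 7 Conclusion

Under the standard measure, almost everywhere classification does not reduce to absolute classification following another sentence of arithmetic. This holds for both usual kinds of data, even when the given sentence does not use multiplication. Over all arithmetical sentences, the complexity needed for the classifiers and for the sets they follow is unbounded in the hyperarithmetical hierarchy, and never exceeds it. With positive and negative data, arithmetical definability first fails at the mind change bound $\omega$. In every example a computable classifier is correct on a set of measure 1, so the whole cost comes from having to converge on the remaining worlds.
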